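# Online Control Without a Model: Competitive Ratio, Robustness and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case control of an unknown linear dynamical system. We give a deterministic, polynomial-time controller that has a bounded competitive ratio, with no additive term, on every stabilizable system. It is told only a bound on the norm of the system and a bound $g$ on its optimal $\mathcal H_\infty$ gain. With these bounds fixed, the ratio is $2^{O(d)}$ in total dimension $d$. The controller also tolerates nonlinear, time-varying unmodeled dynamics of size $\Omega(1/(g\sqrt d))$, which is within $O(\sqrt d)$ of the margin available when the model is known. Both rates are optimal in $d$, and a constant margin forces a doubly exponential gain. A second controller has a margin independent of the state dimension. Finally, we show that without a model, bounded competitive ratio and sublinear regret are incompatible: their optimal product is $\Theta(T)$.

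## 1 Introduction

Two kinds of guarantee are studied in online control. The first is a regret bound, which compares the learner with the best policy in a class. It is additive. For unknown systems it is usually proved for bounded perturbations that are fixed in advance.

The second is a competitive ratio, which compares the learner with the best control sequence in hindsight. It is multiplicative, and it holds for all perturbations, including unbounded ones and ones that react to the learner. This matters because the perturbations caused by modeling error do react to the learner, and they grow with the signals it produces.

Goel, Agarwal, Singh and Hazan [15] connected the two. They showed that regret minimization attains the optimal competitive ratio up to a sublinear additive term, even for unknown systems. Their guarantee inherits the assumptions of the regret bound, so it leaves open whether an efficient learner without a model can be competitive in the strict sense. Ghai, Chen, Hazan and Megretski [14] posed the corresponding robustness question and answered it for *fully actuated* systems.

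We answer both questions for all stabilizable systems, with optimal dependence on the dimension. We also determine how much regret a strict competitive ratio must cost.

The main obstacle is classical. The stabilizable systems form a nonconvex set, and an estimate that fits the data may have no good controller. Our main technical contribution is a way to act without ever finding a stabilizable estimate. We solve a quadratic game in which the controller is rewarded both for prediction errors and for visiting uncertain directions. The unknown optimal controller wins this game, so the game is always winnable. If its Riccati recursion loses convexity, we obtain an experiment that no small modeling error can spoil. Otherwise the recursion converges quickly, and we obtain a feedback law under which any growth of the state can be converted into information.

### 1.1 Related work

**Regret in online control.** Regret under adversarial perturbations was introduced in [3] and extended to unknown systems in [17, 26]. Chen and Hazan [6] removed the need for a stabilizing controller, assuming controllability and bounded perturbations. They also showed that an exponential start-up cost is unavoidable.

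**Competitive control.** Goel and Hassibi [16] found the optimal competitive ratio of a known linear-quadratic system. For the related problem of chasing convex bodies, the optimal ratio is linear in the dimension [24, 7]. These results assume known dynamics.

**Robust adaptive control.** The fragility of adaptive controllers under unmodeled dynamics goes back to [23], and the problem of unstabilizable estimates to [11]. Worst-case guarantees are known for finite model families [5, 22] and for methods that select consistent models from a set of stabilizable ones [19, 27]. A scalar problem is solved exactly in [18]. Cusumano and Poolla [9] obtain robustness by trying candidate controllers one at a time, and there are exponentially many candidates.

The closest work is [14]. For invertible $B$ and state-driven modeling error, it gives an efficient controller with margin of order $1/\sqrt d$ and gain $2^{\tilde O(d)}$. We know of no earlier efficient controller with an inverse-polynomial margin and singly exponential gain for general stabilizable systems.

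**Simultaneous bounds on competitive ratio and regret.** The two objectives conflict in online convex optimization with switching costs [4]. They can be combined in metrical task systems [10]. The conflict we find has a different cause, namely the unknown model.

**Techniques.** We borrow the restarted perturbation budget from [9, 14]. Confidence ellipsoids, the determinant potential and quadratic exploration bonuses come from stochastic adaptive control [1, 8, 2]. The explore-or-exploit dichotomy is in the spirit of [20], and Appendix C uses the perceptron argument [21].

## 2 Preliminaries

At time $t$ the learner observes $x_t\in\mathbb R^m$ and chooses $u_t\in\mathbb R^n$. With $z_t=(x_t,u_t)$, $d=m+n$ and $\theta=[A\ B]$, the system evolves as
$$x_{t+1}=\theta z_t+w_t,\qquad x_1=0 .$$
Neither $\theta$ nor $w$ is known. The cost is $J_T=\|z_{1:T}\|^2=\sum_{t\le T}\|z_t\|^2$. A cost $x^\top Qx+u^\top Ru$ with $Q,R\succ0$ takes this form after a change of coordinates, which affects neither regret nor competitive ratio. For a symmetric matrix $S$ we write $S(z)=z^\top Sz$.

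### 2.1 System classes

**Definition 1.** For $\kappa\ge2$ and $g\ge1$, the class $\mathcal S(\kappa,g)$ consists of the systems with $\|\theta\|\le\kappa$ for which some policy $u_t=Kx_t$ guarantees $\|z_{1:T}\|\le g\|w_{1:T-1}\|$ for all $T$ and $w$.

Every stabilizable system lies in such a class. The infimum $g^*$ of admissible $g$ is its optimal $\mathcal H_\infty$ gain. A $(\kappa,\gamma)$-strongly stable policy in the sense of [15] gives $g^*\le2\kappa^2/\gamma$. We assume no controllability, and the learner does not know $K$.

Let $P(x)$ be the supremum of $\|z_{1:T}\|^2-g^2\|w_{1:T-1}\|^2$ over $T\ge1$ and $w$, when $K$ is run from $x_1=x$. For all $x,x'$ and $z=(x,Kx)$,
$$\|x\|^2\le P(x)\le g^2\|x\|^2,\qquad \|z\|^2+P(x')\le P(x)+g^2\|x'-\theta z\|^2. \tag{1}$$
The lower bound is the case $T=1$. The upper bound follows by reaching $x$ from $0$ with the perturbation $x$. The last inequality follows by prepending one step to a trajectory from $x'$.

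### 2.2 Performance measures

**Competitive ratio:** Let $OPT_T(w)$ be the least cost of any control sequence chosen with knowledge of $\theta$ and $w$. A controller has competitive ratio $\alpha$ if $J_T\le\alpha\,OPT_T(w)$ for *every* $w$. A randomized controller must satisfy this for every outcome of its coins. Applying $w_t=x_{t+1}-\theta z_t$ to the optimal trajectory gives
$$\|w_{1:T-1}\|^2\le(1+\kappa)^2\,OPT_T(w). \tag{2}$$

**Regret:** The regret against a policy class $\Pi$ is $J_T-\inf_{\pi\in\Pi}J_T(\pi\,|\,w)$.

**Robustness:** We measure tolerance to modeling error as follows.

**Definition 2.** A controller is *$(h,\Gamma)$-robust* on a system if, for all $T$ and $F\ge0$,
$$\|w_{1:t}\|\le h\|z_{1:t}\|+F\ \text{ for all }t<T\qquad\Longrightarrow\qquad\|z_{1:T}\|\le\Gamma F .$$

We call $h$ the *margin* and $\Gamma$ the *gain*. The definition covers $w=\Delta(z)+f$ with $F=\|f\|$, where $\Delta$ is any causal operator of $\ell_2$ gain at most $h$. It may be nonlinear, time-varying and of unbounded memory. By the small gain theorem and its converse, $1/g^*$ is the supremum of the margins of linear controllers designed for a known $\theta$.

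### 2.3 Low-regret algorithms

Theorem 9 of [15] concerns unknown, strongly controllable systems whose optimal competitive policy is strongly stable. It gives a randomized controller with regret $\tilde O(\sqrt T)$, with high probability, on each fixed sequence with $\|w_t\|\le W$. The comparators are the strongly stable linear policies and a class of disturbance-action policies. The best comparator costs at most $\alpha^*OPT_T+O(1)$, where $\alpha^*$ is the optimal known-model ratio. Constants depend on the system and on $W$. We use this result only to instantiate Theorem 7.

## 3 Statement of results

### 3.1 Main Result

**Theorem 3 (Competitive and robust control without a model).** Let
$$h=\frac1{150\,g\sqrt d}.$$
There are $\Gamma=\exp\big(O(d\,g^2\log^3(\kappa g))\big)$ and a deterministic controller, given only $m,n,\kappa,g$ and using $O(d^3g^2\log(\kappa g))$ arithmetic operations per step, with the following properties on every system in $\mathcal S(\kappa,g)$.

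1. It is $(h,\Gamma)$-robust.
2. Its competitive ratio is at most $(1+\kappa)^2\Gamma^2$ at every horizon.

If the system changes $L$ times within $\mathcal S(\kappa,g)$, at unknown times, both statements hold with $\Gamma^{L+1}$ in place of $\Gamma$.

The margin does not depend on $\kappa$, the size of the prior uncertainty. It is exponentially larger than the margin $1/\Gamma$ that the small gain theorem would certify. We prove Theorem 3 in Section 4.

When actuators are few, the state dimension can be removed from the margin.

**Theorem 4 (A margin independent of the state dimension).** There is a deterministic controller, using $\mathrm{poly}(d,\kappa,g)$ arithmetic operations and eigendecompositions per step, that is $(h,\Gamma)$-robust on $\mathcal S(\kappa,g)$ with
$$h=\Omega\Big(\frac1{g^3\sqrt{n\log(2g)}}\Big),\qquad\Gamma=\exp\big(m\cdot\mathrm{poly}(n,\kappa,g)\big).$$

### 3.2 Optimality of the Ratio and the Margin

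**Theorem 5 (Lower bounds).** Consider deterministic controllers for $\mathcal S(3,8)$, with unlimited computation.

1. If $m=n$, the competitive ratio at horizon $m+1$ is at least $4^{m-1}/2$ on some system.
2. If $m>n$ and $h^2\ge8/n$, a controller that is $(h,\Gamma)$-robust on the whole class has
$$\log_2\Gamma\ \ge\ \Big\lfloor\frac n8\,e^{nh^2/8}\Big\rfloor .$$

Part 1 is essentially the construction of [6]. Part 2 holds even for the state-driven modeling errors of [14].

For $m=n+1$, part 2 shows that gain $2^{O(d)}$ requires $h=O(1/\sqrt d)$, matching Theorem 3. For any $m>n$, gain $2^{\mathrm{poly}(d)}$ requires $h=O(\sqrt{\log d/n})$, nearly matching Theorem 4. A known model allows every margin below $1/8$ on this class. Without the model, any constant margin costs a doubly exponential gain.

### 3.3 Both Worlds in Unknown Systems

With a known model, bounded ratio and sublinear regret coexist. The controller of [3] has bounded weights and hence finite gain, so (2) applies. Two candidate models are enough to destroy this.

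**Theorem 6 (Bounded ratio forces linear regret).** Suppose a possibly randomized controller has competitive ratio $\alpha$ at horizon $T$ on the scalar system $x_{t+1}=-2u_t+w_t$. Then on $x_{t+1}=u_t/2+w_t$ with $w_t\equiv1$, its regret against the policy $u_t=-x_t/2$ is at least $\frac{T-1}{7\alpha}-2$.

Theorem 3 supplies the matching upper bound. Let $\Pi$ be a class of policies with closed-loop responses $z_t=\sum_{i\ge1}\Phi^{[i]}w_{t-i}$ satisfying $\sum_i i\|\Phi^{[i]}\|\le D$. The comparators of Section 2.3 have this form.

**Theorem 7 (The optimal tradeoff).** Let $\theta\in\mathcal S(\kappa,g)$, take $\Gamma$ from Theorem 3, and put $W'=(1+2\kappa\Gamma)W$. Suppose a controller $\mathcal B$, told any horizon at most $T$, has regret at most $R$ against $\Pi$ with probability $1-\delta$ on each fixed sequence bounded by $W'$. For every $E$ with $\max\{W^2,R\}\le E\le W^2T$, there is a controller, built from $\mathcal B$ without knowledge of $\theta$, with both of the following guarantees, where $C=\mathrm{poly}(\kappa,\Gamma,D)$.

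1. Its competitive ratio at horizon $T$ is at most $CW^2T/E$.
2. On each fixed sequence bounded by $W$, its regret against $\Pi$ is at most $CE$ with probability $1-\delta$.

Take $\mathcal B$ from Section 2.3. For every regret level $E$ from $\tilde O(\sqrt T)$ to $T$, the best competitive ratio is then $\Theta(T/E)$, with the system parameters and $W$ fixed. On bounded sequences, the same controller costs at most $\alpha^*OPT_T+O(E)$.

## 4 Proof of Theorem 3

The controller has three layers. An *episode* acts on one estimate of the system. A *run* is a sequence of episodes with one guess for the size of the perturbation. The outer layer starts a new run when that guess is refuted. Set
$$c=6g^2,\qquad\Lambda=3200\kappa^2g^2,\qquad\tau=1+\lceil24c\log\Lambda\rceil .$$

### 4.1 Episodes

An episode receives an estimate $\hat\theta$ and a matrix $S\succeq0$. Call this pair *valid* if
$$(\theta-\hat\theta)^\top(\theta-\hat\theta)\preceq S,\qquad\|\hat\theta\|\le\Lambda,\qquad\|S\|\le\Lambda^2 .$$
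The estimate need not be stabilizable. If $y$ is the predicted state and $z=(x,u)$, define the *surprise* and the stage payoffs
$$s(y,z)=\|x-y\|^2+S(z),\qquad \ell^\sigma(y,z)=(2+\sigma)\|z\|^2-(2-\sigma)\,c\,s(y,z),\quad\sigma\in[-1,1].$$
In each stage of the game, an opponent chooses $x$, the controller chooses $u$, and the next prediction is $\hat\theta z$. The controller minimizes. Starting from $U_0^\sigma=V_0^\sigma=0$, the values are the quadratic forms
$$\begin{aligned}
G_j^\sigma(z)&=(2+\sigma)\|z\|^2-(2-\sigma)cS(z)+V_{j-1}^\sigma(\hat\theta z),\\
U_j^\sigma(x)&=\min_uG_j^\sigma(x,u),\\
V_j^\sigma(y)&=\max_x\big\{U_j^\sigma(x)-(2-\sigma)c\|x-y\|^2\big\}.
\end{aligned}$$
Let $H_j^\sigma$ be the $(u,u)$ block of $G_j^\sigma$, and let $K_j^\sigma x$ be the minimizing control. We abbreviate $\sigma=\pm1$ by $\pm$. By definition, for all $x,y$ and $z=(x,K_j^\sigma x)$,
$$\ell^\sigma(y,z)+V_{j-1}^\sigma(\hat\theta z)\le V_j^\sigma(y). \tag{3}$$
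Call stage $j$ *regular* if $H_j^-\succ\frac12I$. The next two claims are proved in Appendix B.

**Claim 8.** Suppose the pair is valid and stages $1,\dots,j$ are regular, where $j\ge0$. For every $\sigma\in[-1,1]$ the recursion is defined through stage $j$, and
$$U_j^\sigma\preceq3g^2I,\qquad-(2-\sigma)cI\preceq V_j^\sigma\preceq cI,\qquad\|G_{j+1}^\sigma\|\le\Lambda^3/4 .$$
If $j\ge1$, then also $H_j^\sigma\succ\frac12I$ and $\|K_j^\sigma\|\le\Lambda^3/2$.

**Claim 9.** If the pair is valid and stages $1,\dots,\tau+1$ are regular, then $V_{\tau+1}^0\preceq V_\tau^0+\frac1{2\Lambda^2}I$.

> **Episode$(\hat\theta,S,\rho)$.** Put $r=\Lambda^3\rho$ and number the steps from $1$. Compute the recursion for $\sigma=-1$ until stage $\tau+1$ or the first stage that is not regular.
>
> - **Probe.** If stage $j$ is not regular, choose a unit vector $v$ with $H_j^-(v)\le\frac12$. Choose its sign so that the cross term of $G_j^-(x_1,rv)$ is nonpositive. Play $u_1=rv$, then use $K_{j-1}^-,\dots,K_1^-$, and end.
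> - **Hold.** If all stages are regular, compute the recursion for $\sigma=0$. Use $K_{\tau+1}^0$ up to and including the first step $t$ with $\|z_{1:t}\|\ge r$. Then use $K_\tau^0,\dots,K_1^0$, and end.
>
> The episode *fails* if any computed $U_j^\sigma$ violates $U_j^\sigma\preceq3g^2I$.

A holding episode may last forever. Put $y_1=x_1$, $y_{t+1}=\hat\theta z_t$ and $s_t=s(y_t,z_t)$.

**Lemma 10.** If the pair is valid and $\|x_1\|\le\Lambda\rho$, the episode does not fail. If it ends, then whatever states it has met, its trajectory $z$ satisfies
$$\|z\|\ge\rho,\qquad\sum_ts_t\ge\frac{\|z\|^2}{72g^2}.$$

*Proof.* Claim 8 rules out failure. An episode that ends has $\|z\|\ge r\ge\rho$.

In a probe, $G_j^-(z_1)\le r^2/2+\Lambda^3\|x_1\|^2/4\le\frac34r^2$. Summing (3) over the remaining steps gives
$$\|z\|^2-3c\sum_ts_t\le G_j^-(z_1)\le\tfrac34\|z\|^2 .$$
Hence $\sum_ts_t\ge\|z\|^2/(12c)$, as required.

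In a holding episode, Claim 9 gives $V_{\tau+1}^0(y_{t+1})\le V_\tau^0(y_{t+1})+\frac12\|z_t\|^2$. So (3) telescopes over the repeated uses of $K_{\tau+1}^0$, losing at most $\frac12\|z_t\|^2$ per step. It then telescopes down to $V_0^0=0$. Thus
$$\tfrac32\|z\|^2-2c\sum_ts_t\le V_{\tau+1}^0(x_1)\le c\Lambda^2\rho^2\le\tfrac12\|z\|^2,$$
and $\sum_ts_t\ge\|z\|^2/(2c)$. ∎

### 4.2 Runs

A run has a budget $q>0$. Number its steps from $1$, and define
$$\rho_t=\frac qh+\|z_{1:t-1}\|,\qquad\lambda=\frac d{d+1},\qquad\beta=\frac1{40g},\qquad\Gamma_0=h^{-1}\Lambda^{4(\tau+2)(d\log\Lambda+2)} .$$

> **Run$(q)$.** Start with $\Omega_0=I/\Lambda$ and $Y_0=0$. For $k=1,2,\dots$:
>
> 1. At the current time $t$, execute Episode$(Y_{k-1}\Omega_{k-1}^{-1},\ \beta^2\Omega_{k-1}^{-1},\ \rho_t)$.
> 2. Let $Z_k$ and $X_k$ have as columns the vectors $z_t$ and $x_{t+1}$ of that episode, all divided by the norm of its trajectory. Thus $\|Z_k\|_F=1$.
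> 3. Set $\Omega_k=\lambda\Omega_{k-1}+Z_kZ_k^\top$ and $Y_k=\lambda Y_{k-1}+X_kZ_k^\top$.
>
> The run *fails* if an episode fails, or if the next control would make $\|z_{1:t}\|>\Gamma_0q$. That control is not played.

**Lemma 11.** Suppose the system is a fixed $\theta\in\mathcal S(\kappa,g)$ during a run, that $\|x_1\|\le q$, and that $\|w_{1:t}\|\le h\|z_{1:t}\|+q$ for every step $t$ played. Then the run does not fail.

*Proof.* We show by induction that every episode receives a valid pair. The hypotheses give $\|x_t\|\le2\kappa\rho_t\le\Lambda\rho_t$ at all times, so Lemma 10 applies to every episode with a valid pair. If such an episode ends, its trajectory has norm at least its initial $\rho_t$. The perturbations during it therefore have norm at most $2h$ times that of its trajectory:
$$\|X_k-\theta Z_k\|_F\le2h. \tag{4}$$

*Confidence.* After $k\ge0$ completed episodes, concatenate the weighted data as
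$$Z=\big[(\lambda^k/\Lambda)^{1/2}I,\ (\lambda^{(k-i)/2}Z_i)_{i\le k}\big],\qquad X=\big[0,\ (\lambda^{(k-i)/2}X_i)_{i\le k}\big].$$
Then $\Omega_k=ZZ^\top$ and $Y_k=XZ^\top$. By (4) and $d\ge2$,
$$\|X-\theta Z\|^2\le\kappa^2/\Lambda+4h^2(d+1)\le\beta^2 .$$
Since $\hat\theta-\theta=(X-\theta Z)Z^\top\Omega_k^{-1}$, we get $(\hat\theta-\theta)^\top(\hat\theta-\theta)\preceq\beta^2\Omega_k^{-1}$. This is the first condition of validity.

*Progress.* In an episode with a valid pair, $\|x_{t+1}-\hat\theta z_t\|^2\le2\|w_t\|^2+2S(z_t)$. If episode $k$ ends, Lemma 10 and (4) give
$$\frac1{72g^2}\le8h^2+3\beta^2\operatorname{tr}(Z_k^\top\Omega_{k-1}^{-1}Z_k).$$
The trace is therefore at least $7$. Since $\lambda^d\ge1/e$,
$$\det\Omega_k\ge\lambda^d\det(\Omega_{k-1}+Z_kZ_k^\top)\ge\tfrac8e\det\Omega_{k-1}\ge e\det\Omega_{k-1}.$$
On the other hand, $\operatorname{tr}\Omega_k\le d+1$ by induction, so $\det\Omega_k\le e$. Hence
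$$k\le1+d\log\Lambda. \tag{5}$$
It follows that $\Omega_k\succeq\lambda^kI/\Lambda\succeq I/(2\Lambda^2)$. The next pair thus has $\|S\|\le2\beta^2\Lambda^2$ and $\|\hat\theta\|\le\kappa+\sqrt2\beta\Lambda\le\Lambda$. It is valid, which completes the induction.

*Growth.* By Claim 8 and $\|x_t\|\le2\kappa\rho_t$, any proposed step multiplies $\rho_t$ by at most $\Lambda^4$. The steps of a holding episode before it reaches its threshold together multiply $\rho_t$ by at most $1+\Lambda^3$. So an episode, finished or not, multiplies $\rho_t$ by at most $\Lambda^{4(\tau+2)}$. By (5), at most $2+d\log\Lambda$ episodes begin. Since $\rho_1=q/h$, the cap $\Gamma_0q$ is never exceeded. ∎

### 4.3 Restarts

The controller plays $u_t=0$ until the first nonzero state. At that time, and whenever a run fails, it starts a run with budget
$$q=2\big(\|z_{1:t-1}\|^2+\|x_t\|^2\big)^{1/2},$$
where time is now global. These budgets are nondecreasing. By Lemma 11, a new run plays at least one step. Each step therefore requires at most two episode computations, at a cost of $O(\tau d^3)$.

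Assume the premise of Definition 2, and allow $L$ changes of system. The first budget is at most $2F$. A run with $q\ge2F$ satisfies the perturbation hypothesis of Lemma 11, so it can fail only if the system changes during it. At most $L$ such runs fail.

Throughout any run, the cap keeps the norm of the entire history below $q/2+\Gamma_0q\le2\Gamma_0q$. Also $\|x_t\|\le2\kappa\|z_{1:t-1}\|+F$. The next budget is thus at most
$$12\kappa\Gamma_0q+2F\le13\kappa\Gamma_0\max\{q,2F\}.$$
So every budget is at most $2F(13\kappa\Gamma_0)^{L+1}$, and
$$\|z_{1:T}\|\le\Gamma^{L+1}F\qquad\text{with}\quad\Gamma=52\kappa\Gamma_0^2 .$$
Here $\log\Gamma=O(\tau d\log^2\Lambda)=O(dg^2\log^3(\kappa g))$. Taking $F=\|w_{1:T-1}\|$ and applying (2), which also holds for changing systems, gives the competitive ratio. ∎

## 5 Conclusions, Open Problems and Limitations

An efficient controller can be competitive and robust on every stabilizable system without a model. The price is a ratio exponential in $d$, a factor $\sqrt d$ in the margin, and regret inversely proportional to the ratio. Each of these losses is necessary in the worst case.

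Our optimality statements concern the dimension and the horizon. We do not claim that the dependence of $\log\Gamma$ on $g$ and $\kappa$ is optimal, and the constant in Theorem 7 is exponential in $d$. We assume full state observation and exact real arithmetic, and the probes can be large. It remains open whether one efficient controller can have margin $\Omega(1/(g\sqrt n))$ and gain $(\kappa g)^{O(d)}$.

## A Appendix Layout

Appendix B proves the two claims used for Theorem 3. Appendix C proves Theorem 4, and Appendix D proves Theorem 5. Appendix E proves Theorems 6 and 7.

## B Proofs of the claims used in Theorem 3

*Proof of Claim 8.* We use induction on $j$, carrying the stronger statements $U_j^\sigma\le3P$ and $V_j^\sigma\succeq V_j^-$. Both hold at $j=0$.

The payoff increases with $\sigma$, so $G_j^\sigma\succeq G_j^-$ and $H_j^\sigma\succ\frac12I$. Thus $U_j^\sigma$ is defined. Validity gives
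$$\|x'-\theta z\|^2\le2\|x'-\hat\theta z\|^2+2S(z)$$
for all $x'$ and $z$. Choose $z=(x,Kx)$, with $K$ from Definition 1. By the induction hypothesis, $c=6g^2$ and (1),
$$\begin{aligned}
U_j^\sigma(x)&\le\sup_{x'}\big\{3\|z\|^2+3P(x')-cS(z)-c\|x'-\hat\theta z\|^2\big\}\\
&\le3\sup_{x'}\big\{\|z\|^2+P(x')-g^2\|x'-\theta z\|^2\big\}\le3P(x).
\end{aligned}$$
In particular $U_j^\sigma\preceq\frac c2I$, so the maximization defining $V_j^\sigma$ is strictly concave. Moreover
$$V_j^\sigma(y)\le\max_x\big\{\tfrac c2\|x\|^2-c\|x-y\|^2\big\}=c\|y\|^2 .$$
Taking $x=0$ gives the lower bound on $V_j^\sigma$. The minimum and maximum preserve order, so $V_j^\sigma\succeq V_j^-$.

Finally, $\|G_{j+1}^\sigma\|\le3+6c\Lambda^2\le\Lambda^3/4$, and $\|K_j^\sigma\|\le2\|G_j^\sigma\|$. ∎

*Proof of Claim 9.* Fix $j\le\tau+1$. For $p=(y_1,z_1,\dots,z_j)$, put $y_{i+1}=\hat\theta z_i$ and
$$\mathcal L^\sigma(p)=\sum_{i\le j}\ell^\sigma(y_i,z_i)=\mathcal L^0(p)+\sigma N(p),\qquad N(p)=\sum_{i\le j}\big(\|z_i\|^2+c\,s(y_i,z_i)\big).$$
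We use the same letters for the associated bilinear forms.

The recursion eliminates the variables in the order $u_j,x_j,\dots,u_1,x_1$. Its pivots are the matrices $H_i^\sigma$ and $U_i^\sigma-(2-\sigma)cI$, which are nonsingular by Claim 8. So $\mathcal L^\sigma$ is nondegenerate on $\{y_1=0\}$ for every $\sigma\in[-1,1]$. For fixed $y_1=y$, it has a unique stationary point, with value $V_j^\sigma(y)$. Every tail of this point is the stationary point of the corresponding shorter problem.

*Stationary trajectories have bounded energy.* The form $N$ is positive definite on $\{y_1=0\}$. Choose an $N$-orthonormal basis $(e_k)$ of this subspace that diagonalizes $\mathcal L^0$, with eigenvalues $\mu_k$. Nondegeneracy for all $\sigma\in[-1,1]$ means that $|\mu_k|>1$.

Let $p$ be the stationary point of $\mathcal L^0$, and put $\nu_k=N(p,e_k)$. Then
$$\mathcal L^\sigma\Big(p+\sum_ka_ke_k\Big)=V_j^0(y)+\sigma N(p)+\sum_k\big(2\sigma\nu_ka_k+(\mu_k+\sigma)a_k^2\big).$$
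Taking stationary values at $\sigma=\pm1$ yields
$$V_j^+(y)-V_j^-(y)=2N(p)+\sum_k\frac{2\nu_k^2}{\mu_k^2-1}\ge2N(p).$$
By Claim 8, $N(p)\le2c\|y\|^2$.

*They decay geometrically.* Let $N_i$ be the sum of the terms of $N(p)$ with index at least $i$. Applying the last bound to the tail gives $N_i\le2c\|y_i\|^2$. Also
$$N_i-N_{i+1}\ge\|x_i\|^2+\|x_i-y_i\|^2\ge\tfrac12\|y_i\|^2 .$$
Hence $N_{i+1}\le(1-\frac1{4c})N_i$. For $j\ge\tau$ this gives
$$\|z_\tau\|^2\le2c\,e^{-(\tau-1)/(4c)}\|y\|^2\le2c\Lambda^{-6}\|y\|^2. \tag{6}$$

*Comparing horizons.* On trajectories of length $\tau$, let $\mathcal L'=\mathcal L^0+V_1^0(\hat\theta z_\tau)$. Its stationary point $p'$ consists of the first $\tau$ steps of the stationary point for horizon $\tau+1$, and its value is $V_{\tau+1}^0(y)$. Let $p$ be the stationary point of $\mathcal L^0$ for horizon $\tau$.

Stationarity gives $\mathcal L^0(p)=\mathcal L^0(p,p')$ and $\mathcal L'(p')=\mathcal L'(p,p')$. Apply (6) to both trajectories and use $\|V_1^0\|\le2c$:
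$$V_{\tau+1}^0(y)-V_\tau^0(y)=(\hat\theta z_\tau)^\top V_1^0\,\hat\theta z'_\tau\le4c^2\Lambda^{-4}\|y\|^2\le\frac{\|y\|^2}{2\Lambda^2}.\qquad∎$$

## C A margin independent of the state dimension

*Proof of Theorem 4.* We replace the run and keep the restarts of Section 4.3. In this section,
$$\tau=\lceil g^2\log(8g^2)\rceil,\qquad c=72g^4(n\tau+1),\qquad h=(32c)^{-1/2},\qquad b_j=g^2+8g^4e^{-j/g^2}.$$
Note that $b_j\le9g^4$ and $b_\tau\le2g^2$.

For a trajectory of length $j$, put $\mathcal E=\|z_{1:j}\|^2+8g^2\|x_{j+1}\|^2$. Under $K$, (1) gives $P(x_{t+1})\le(1-g^{-2})P(x_t)+g^2\|w_t\|^2$. Iterating this, and also summing (1), we obtain
$$\mathcal E\le b_j\|x_1\|^2+9g^4\|w_{1:j}\|^2. \tag{7}$$

The run learns the quadratic form $M_\theta(z,x')=\|x'-\theta z\|^2$. It keeps an estimate $M$ with $0\preceq M\preceq2\kappa^2I$, initially $0$. Write $\xi_t=(z_t,x_{t+1})$.

A *cut* is a matrix $\Sigma$ with $\|\Sigma\|_F\le5\kappa^2$ and $\langle M_\theta-M,\Sigma\rangle\ge1/(8c)$. Given a cut, add $\Sigma/(200c\kappa^4)$ to $M$ and clip the eigenvalues to $[0,2\kappa^2]$. Clipping is a projection onto a convex set containing $M_\theta$. So $\|M-M_\theta\|_F^2$ drops by at least $1/(1600c^2\kappa^4)$. It starts at no more than $4m\kappa^4$, so there are at most $k_0=6400mc^2\kappa^8$ cuts.

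If $M(0,v)\le\frac12$ for a unit vector $v$, then $(0,v)(0,v)^\top$ is a cut, and we apply it. Otherwise, start from $U_0=8g^2I$ and compute, for $j=1,\dots,\tau$,
$$G_j(z)=\max_{x'}\big\{\|z\|^2-cM(z,x')+U_{j-1}(x')\big\},\qquad U_j(x)=\min_uG_j(x,u).$$
Stop early if the $(u,u)$ block $H_j$ violates $H_j\succ\frac12I$, or else if $U_j$ violates $U_j\preceq2b_jI$.

Until then, $U_{j-1}\preceq18g^4I$, so the maximization is strictly concave. Also $M(z,x')\ge\frac14\|x'\|^2-2\kappa^2\|z\|^2$, which bounds $G_j$ above. Taking $x'=0$ bounds it below. Together these give $\|G_j\|\le3c\kappa^2$, so the minimizing gains satisfy $\|K_j\|\le6c\kappa^2$.

Assume the hypotheses of Lemma 11. Put $r=8\kappa^2\sqrt c\,\rho_t$, and recall that the current state has norm at most $2\kappa\rho_t$. There are three cases.

*Case 1: $U_j(v)>2b_j\|v\|^2$ for some $v$.* We find a cut without playing. Let $\mathcal V$ be the space of trajectories of length $j$ that start in $\operatorname{span}(v)$, use arbitrary controls, and take each next state to be the maximizer in the recursion. Its dimension $k$ is at most $n\tau+1$. On $\mathcal V$, the recursion gives
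$$\mathcal E-c\sum_tM(\xi_t)\ge U_j(x_1)\ge2b_j\|x_1\|^2 .$$
Let $\Sigma$ be the average of $\sum_t\xi_t\xi_t^\top$ over an $\mathcal E$-orthonormal basis of $\mathcal V$. Then $\operatorname{tr}\Sigma\le2$ and $\langle M,\Sigma\rangle\le1/c$.

The space $\mathcal V$ contains a trajectory that starts at $v$ and uses the unknown $K$. For this trajectory, $M\succeq0$ gives $\mathcal E\ge2b_j\|v\|^2$, and then (7) gives $\sum_tM_\theta(\xi_t)\ge\mathcal E/(18g^4)$. The trace of a positive semidefinite form is at least its largest eigenvalue. Hence $\langle M_\theta,\Sigma\rangle\ge1/(18g^4k)\ge4/c$, and $\Sigma$ is a cut.

*Case 2: $H_j(v)\le\frac12$ for a unit vector $v$.* Probe as in Section 4.1, playing $\pm rv$ and then $K_{j-1},\dots,K_1$. The recursion gives $\|z\|^2-c\sum_tM(\xi_t)\le G_j(z_1)\le\frac34r^2$.

*Case 3: all $\tau$ stages are completed.* Repeat the block $K_\tau,\dots,K_1$ until a block ends with the episode's $\|z\|\ge r$. Since $U_\tau\preceq4g^2I\preceq U_0$, the blocks telescope to $\|z\|^2-c\sum_tM(\xi_t)\le4g^2\|x_1\|^2\le\frac34r^2$.

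If an episode in Case 2 or 3 ends, let $\Sigma=\sum_t\xi_t\xi_t^\top/\|z\|^2$. Since $\|z\|\ge r$, we have $\langle M,\Sigma\rangle\ge1/(4c)$. As in (4), $\langle M_\theta,\Sigma\rangle\le4h^2=1/(8c)$ and $\operatorname{tr}\Sigma\le1+(\kappa+2h)^2\le5\kappa^2$. So $-\Sigma$ is a cut.

At most $k_0+1$ episodes therefore begin, and each multiplies $\rho_t$ by at most $(20c\kappa^3)^{\tau+1}$. Set $\Gamma_0=h^{-1}(20c\kappa^3)^{(\tau+1)(k_0+1)}$. Declare the run failed if it attempts more than $k_0$ updates or would exceed the cap $\Gamma_0q$. We have shown that Lemma 11 holds for this run, so Section 4.3 completes the proof. ∎

## D Proofs of the lower bounds

*Proof of Theorem 5, part 1.* Take $B=2I$ and $A=2O$, where $Ov_i=v_{i+1}$ for $i<m$ and $Ov_m=0$. The orthonormal basis $(v_i)$ is chosen below. The policy $K=-O$ gives $x_{t+1}=w_t$, so the system lies in $\mathcal S(3,8)$. Let $w_1=v_1$ and $w_t=0$ afterwards. Then $OPT\le2$.

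We maintain that $x_{t+1}\in\operatorname{span}(v_1,\dots,v_t)$, that $\langle x_{t+1},v_t\rangle\ge2^{t-1}$, and that the history through $x_{t+1}$ depends only on $v_1,\dots,v_t$. A controller with a finite ratio plays $u_1=0$, so this holds at $t=1$. For $t<m$, choose $v_{t+1}$ so that $u_{t+1}\in\operatorname{span}(v_1,\dots,v_{t+1})$ and $\langle u_{t+1},v_{t+1}\rangle\ge0$. The invariant persists, and $\|x_{m+1}\|^2\ge4^{m-1}$. ∎

*Proof of Theorem 5, part 2.* Take $m=n+1$, since further states can be given zero dynamics. Write $x=(p,a)\in\mathbb R\times\mathbb R^n$. For a unit vector $b$, consider
$$p_{t+1}=2p_t+b^\top a_t+w_t^p,\qquad a_{t+1}=u_t+w_t^a .$$
Here $\|\theta\|=\sqrt5$. Put $\eta_t=2p_t+b^\top a_t$. The policy $u_t=-2\eta_tb$ gives $\eta_{t+1}=2w_t^p+b^\top w_t^a$. Hence $\|u\|\le2\sqrt5\|w\|$ and $\|x\|\le6\|w\|$, so the system lies in $\mathcal S(3,8)$.

Let $N=\lfloor\frac n8e^{nh^2/8}\rfloor$. Feed the controller the states given by $p_t=2^{t-2}$ and $a_t=u_{t-1}$ for $t\ge2$. This fixes $a_2,\dots,a_{N+1}$, independently of $b$. We choose $b$ nearly orthogonal to all of them by a Gaussian measure comparison, as in [13].

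Let $\zeta$ be standard Gaussian in $\mathbb R^n$. Each event $|\zeta^\top a_t|\le\frac12h\sqrt n\|a_t\|$ has probability at least $1-e^{-nh^2/8}$. Šidák's inequality [25] states that the Gaussian measure of an intersection of centered slabs is at least the product of their measures. All $N$ events therefore hold with probability at least
$$\exp(-2Ne^{-nh^2/8})\ge e^{-n/4}.$$
The chi-square tail bound [12] gives $\Pr(\|\zeta\|^2\le n/4)\le(e^{3/4}/4)^{n/2}<e^{-n/4}$. So some $\zeta$ satisfies all the events and has $\|\zeta\|>\sqrt n/2$. With $b=\zeta/\|\zeta\|$, we have $|b^\top a_t|\le h\|a_t\|$ for $2\le t\le N+1$.

On this system, the states we fed are produced by $w_1=(1,0)$ and $w_t=(-b^\top a_t,0)$ for $t\ge2$. These perturbations satisfy $\|w_{1:t}\|\le h\|x_{1:t}\|+1$ for $t\le N+1$. Hence $\Gamma\ge p_{N+2}=2^N$. ∎

## E Proofs for the tradeoff between ratio and regret

*Proof of Theorem 6.* Fix the controller's coins and run it on $x_{t+1}=u_t/2+1$. With $\delta_t=u_t+\frac25$,
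$$x_{t+1}^2+u_t^2=\tfrac45+\tfrac54\delta_t^2 .$$
Thus $J_T\ge\frac45(T-1)+\frac54\sum_{t<T}\delta_t^2$. The policy $u_t=-x_t/2$ has $\delta_t=\frac25(-\frac14)^{t-1}$ and costs at most $\frac45T+\frac14$. The regret $R$ therefore satisfies $\frac54\sum_{t<T}\delta_t^2\le R+2$.

The same trajectory arises on $x_{t+1}=-2u_t+w'_t$ with $w'_t=\frac52\delta_t$. Playing zero on that system shows that
$$OPT_T(w')\le\tfrac{25}4\sum_{t<T}\delta_t^2\le5(R+2).$$
Hence $\frac45(T-1)\le J_T\le5\alpha(R+2)$. ∎

*Proof of Theorem 7.* Let $\mathcal A$ be the controller of Theorem 3. It can be started at any state $x$ by treating $x$ as a preceding perturbation. Its cost is then at most $\Gamma^2(\|x\|^2+\|w\|^2)$, where $w$ consists of the perturbations since its start. Put $\bar E=D^2W'^2T+R$. We use four phases, stopping when the horizon ends.

1. Run $\mathcal A$ until the time $t_1$ at which its proposed control would take the cost above $E$.
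2. Run a fresh copy of $\mathcal A$ until the first time $t_2\ge t_1$ with $\|x_{t_2}\|\le2\Gamma W$.
3. Run $\mathcal B$ for the remaining horizon, showing it $0$ in place of $x_{t_2}$. Stop if its proposed control would take the cost it sees above $\bar E$.
4. If $\mathcal B$ was stopped, run a fresh copy of $\mathcal A$.

*Competitive ratio.* If phase 1 never ends, Theorem 3 applies. Otherwise, $\Gamma^2\|w_{1:T-1}\|^2>E$.

Phase 1 costs at most $E$, and phase 3 costs at most $\bar E+4\Gamma^2W^2$. The inequality $\|x_{t+1}\|\le\kappa\|z_t\|+\|w_t\|$ bounds the initial states of phases 2 and 4, and hence their costs. Letting $C=\mathrm{poly}(\kappa,\Gamma,D)$ change between occurrences,
$$J_T\le C\big(W^2T+\|w_{1:T-1}\|^2\big)\le C\,\frac{W^2T}E\,\|w_{1:T-1}\|^2 .$$
Now apply (2).

*Regret.* Let $w$ be fixed and bounded by $W$. Then $\|x_{t_1}\|\le\kappa\sqrt E+W$. Each step of phase 2 costs more than $4\Gamma^2W^2$, so the total cost $E_2$ of that phase satisfies $E_2\le\Gamma^2\|x_{t_1}\|^2+E_2/4$. The first two phases thus cost at most $CE$.

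In phase 3, $\mathcal B$ faces the sequence $w'$ with $w'_{t_2}=w_{t_2}+Ax_{t_2}$ and $w'_t=w_t$ afterwards. This sequence is bounded by $W'$. It is independent of the coins of $\mathcal B$, because the first two phases are deterministic. With probability $1-\delta$, the full execution of $\mathcal B$ therefore costs at most
$$\inf_{\pi\in\Pi}J(\pi\,|\,w')+R\le\bar E,$$
so $\mathcal B$ is never stopped.

Extend $w'$ by zero before $t_2$. Then $w-w'$ vanishes after $t_2$ and is bounded by $W'$. For any $\pi\in\Pi$, the distances between its responses to $w$ and $w'$, summed over $t>t_2$, total at most $DW'$. Both responses are bounded by $DW'$. Hence $J(\pi\,|\,w')\le J_T(\pi\,|\,w)+2D^2W'^2$. The total regret is at most
$$CE+4\Gamma^2W^2+R+2D^2W'^2,$$
which is at most $CE$ after enlarging $C$. ∎
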